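\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{cond}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}

\def\O{\mathcal{O}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Reg}{Reg}

\title{Tight Regret Bounds for Follow the Perturbed Leader\\ with Strategic Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $m$-experts problem, a learner selects $m$ out of $K$ forecasters in each of $T$ rounds, and the forecasters may misreport their beliefs in order to be selected. Sadeghi and Fazel showed that Follow the Perturbed Leader (FTPL) is approximately incentive-compatible, and has $\O(\sqrt T)$ regret with respect to the true beliefs, if the logarithm of the noise density is Lipschitz. We determine how far this guarantee can be improved. First, we find the regret of optimally tuned FTPL, up to universal constants, for every log-concave noise with unbounded support. It is $\Theta(T^{2/3}\ln^{1/3}(K/m))$ for Gaussian noise, whose usual tuning has linear regret. It is $\Theta(\sqrt{mT\ln(K/m)})$ for the standard exponential and Gumbel perturbations, a factor $\sqrt m$ more than with truthful experts. The lower bounds hold in every equilibrium of the experts' game. Second, without log-concavity, we show that the Lipschitz condition is necessary for $\O(\sqrt T)$ regret uniformly in $m$. Third, every monotone algorithm that selects by differences of cumulative losses and keeps misreports below a small $\epsilon$ has regret $\Omega(\min\{T,\ln(K/m)/\epsilon\})$. FTPL with Laplace noise attains this trade-off.
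\end{abstract}

\section{Introduction}
Prediction with expert advice asks a learner to do almost as well, over a sequence of $T$ events, as the best of $K$ forecasters. A classical method is Follow the Perturbed Leader (FTPL) \cite{kv}, which adds independent noise to each forecaster's cumulative loss and follows whoever then looks best. If $m$ forecasters are wanted, it takes the best $m$. With truthful forecasters the choice of noise matters little: exponential, Gumbel, Laplace and Gaussian noise all give $\O(\sqrt T)$ regret.

Forecasters who want to be selected need not be truthful. One who is well ahead protects her lead by moving her report toward the others, and one who is well behind moves away from them. The ranking then reflects something other than the quality of their beliefs. Sadeghi and Fazel \cite{sf} gave a condition on the noise that keeps these distortions small. This leaves two questions. Is the condition needed for low regret, or only for the analysis? And could another way of selecting from the same ranking achieve smaller distortions at the same regret?

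\subsection{Related work}
Online learning with selfish experts was introduced in \cite{rs}. For experts who maximize their probability of selection in the next round, \cite{fppv} gave the exactly incentive-compatible WSU algorithm, with regret $\O(\sqrt{T\ln K})$. For forward-looking experts, \cite{fgtw} proved that Follow the Regularized Leader is approximately truthful and has $\O(\sqrt T)$ regret under a curvature condition on the regularizer, and also discussed FTPL. Later, \cite{kmm} obtained exact truthfulness for such experts with regret $\tilde\O(\sqrt{KT})$. These papers select one expert.

The work closest to ours is \cite{sf}, which introduced the strategic $m$-experts problem and extended the analysis of Gaussian FTPL in \cite{ch}. It proves that if the log-density of the noise is $B$-Lipschitz and the step size is $\eta$, then misreports are at most $2B/(\eta-2B)$, and it derives the regret bound $\O(\sqrt{BT\ln(K/m)})$. It also states that Gaussian FTPL is not incentive-compatible, and uses the Gumbel distribution to separate its condition from the bounded hazard rate condition of \cite{alt}. It gives no regret bound for these two distributions, and no lower bounds.

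Known negative results include a lower bound for non-truthful deterministic algorithms when experts maximize unnormalized weights \cite{rs}, and one for the bandit version of WSU \cite{mlm}. The incentives behind our examples are known from winner-take-all contests: extremizing was analyzed in \cite{lw}, and hedging by a leader in \cite{mthf}. We are not aware of earlier lower bounds on the regret that these incentives cause for FTPL.

\subsection{Contributions}
We work with the modular utility and the next-round incentives of \cite{sf}.

Our first result (Theorem \ref{thm-1}) is a formula for the regret of FTPL with log-concave noise. For the best step size it is tight in $T$, $K$, $m$ and the noise distribution simultaneously. The regret depends on how fast the density decays at distance $T/\eta$ from its mode, and the two tails enter differently. Light tails make the exponent of $T$ worse. A bounded hazard rate does not prevent a polynomial loss in $m$ or $K$.

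Our second result (Theorem \ref{thm-2}) drops log-concavity and is a converse to the guarantee of \cite{sf}. When a fixed fraction of a large pool is selected, their condition is necessary for $\O(\sqrt T)$ regret, and the factor $\sqrt B$ in their bound is unavoidable for each individual distribution.

Our third result (Theorem \ref{thm-3}) goes beyond FTPL. Among all monotone algorithms that select by differences of cumulative losses, Laplace FTPL has the optimal trade-off between misreporting and regret, up to constants.

We borrow three tools: the first-order condition for an expert's report \cite{fgtw,sf}, the smoothed potential of FTPL \cite{alst,ch}, and the fact that algorithms following the gradient of a concave potential have nonnegative regret on every sequence \cite{gm}.

\section{Preliminaries}\label{sec:prelim}
\textbf{Notation.} We write $[K]=\{1,\dots,K\}$, $\one_S$ for the indicator vector of $S\subseteq[K]$, $e_i=\one_{\{i\}}$, and $\osc(y)=\max_jy_j-\min_jy_j$. The letter $c$ denotes a positive universal constant, which may change from line to line.

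The noise $\gamma$ has density $f=e^{-\nu}$ and distribution function $F$, and $\bar F=1-F$. We always assume that $\E|\gamma|<\infty$, that $f$ is bounded, and that $f$ is positive and continuous on an unbounded open interval and zero outside its closure.

The noise is \emph{log-concave} if $\nu:\R\to(-\infty,\infty]$ is convex. We then take $\nu$ to be lower semicontinuous, and call the noise \emph{normalized} if $\min\nu=\nu(0)=0$. Normalizing loses no generality, because shifting the noise does not change FTPL and rescaling it only changes the step size.

\section{$m$-experts problem}\label{sec:problem}
We assume $K\ge2m$. In round $t\in[T]$, expert $i$ has a belief $b_{i,t}\in[0,1]$ about an outcome $r_t\in\{0,1\}$ and reports $p_{i,t}\in[0,1]$. Her true loss is $\ell_{i,t}=(b_{i,t}-r_t)^2$ and her reported loss is $\hat\ell_{i,t}=(p_{i,t}-r_t)^2$. Let $L_t=\sum_{s\le t}\hat\ell_s\in\R^K$. Using the reports and outcomes of earlier rounds, the learner selects a random set of $m$ experts, which contains $i$ with probability $\pi_{i,t}$. As in \cite{sf}, the expected regret is measured with the true losses:
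\[
R_T=\max_{|S|=m}\frac1m\sum_{t=1}^T\langle\pi_t-\one_S,\ell_t\rangle .
\]
The payoff of expert $i$ in round $t$ is $\E_{r_t\sim\mathrm{Bern}(b_{i,t})}[\pi_{i,t+1}]$. It depends on all the reports, so each round is a game among the experts. We make only a weak assumption about how it is played.

\begin{defn}
A report is \emph{undominated} if no other report has strictly larger payoff against every profile of reports of the other experts. It is \emph{rational} if no other report has strictly larger payoff against every profile of undominated reports of the other experts. A \emph{reporting rule} assigns a profile of rational reports to each history and vector of current beliefs. It may depend on all parameters of the algorithm.
\end{defn}

Under FTPL the payoffs are continuous, so each round has a mixed Nash equilibrium \cite{gl}. Every report in the support of such an equilibrium is rational. Our results on FTPL hold for every reporting rule, so they do not depend on a choice of equilibrium. The upper bounds need only undominated reports, which is the solution concept of \cite{fgtw}. The lower bounds use one further step of reasoning: an expert expects a rival who is certain of the outcome to report that outcome. All the arguments are pathwise, so the rule may also be randomized. In that case the adversary in Theorem \ref{thm-2} observes past reports.

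\section{Follow the Perturbed Leader (FTPL) algorithm}\label{sec:ftpl}
In round $t$, FTPL with step size $\eta>0$ draws fresh independent copies $\gamma_1,\dots,\gamma_K$ of $\gamma$ and selects the $m$ experts with the smallest values of $L_{i,t-1}+\eta\gamma_i$. For a given reporting rule, let $\Reg(\eta)$ be the supremum of $R_T$ over all sequences of beliefs and outcomes. The sufficient condition of \cite{sf} is the following.

\begin{cond}\label{cond-1}
The function $\nu$ is $B$-Lipschitz on $\R$ for some finite $B$.
\end{cond}

\subsection{Log-concave noise}
For a normalized log-concave noise and $u>0$, define
\begin{align*}
w&=\inf\{z\ge3:\ \nu(-z)\ge\ln(K/m)\},\\
V(u)&=\min\{\nu(u),\,m\nu(-u)\}+\min\{\nu(-u),\,K\nu(u)\}.
\end{align*}
The number $w$ is the typical size of the $m$ most favorable perturbations. The function $V$ measures how unlikely an upset is. An expert who leads the field by $\eta u$ is left out if her own noise is about $u$, or if $m$ rivals have noise about $-u$. This gives the first minimum, and the second is its analogue for an expert who trails.

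\begin{theorem}\label{thm-1}
For every normalized log-concave noise with unbounded support, all $K\ge2m$, $T\ge1$ and $\eta>0$, and every reporting rule,
\[
c\min\Big\{T,\ \eta w+V\Big(\frac{T}{36\eta}\Big)\Big\}\le\Reg(\eta)\le7\min\Big\{T,\ \eta w+V\Big(\frac{18T}{\eta}\Big)\Big\}.
\]
Consequently, with universal constants,
\[
\inf_{\eta>0}\Reg(\eta)=\Theta\Big(\min\Big\{T,\ \inf_{u>0}\Big(\frac{Tw}{u}+V(u)\Big)\Big\}\Big).
\]
\end{theorem}

The examples that produce $V$ have three phases. First, a group of about $10^{-4}m$ experts (at least one) is moved far ahead of the rest, or far behind. Second, the group believes $1/2$, everyone else believes $0$, and the outcome is always $0$. Leaders then report less than $1/2$ and appear better than they are, while trailers report more and appear worse. Third, the ranking is reversed, which turns the accumulated error into regret. The main difficulty is to control each member's best response whatever the other members report.

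Table \ref{tab} evaluates the formula. In the two Gumbel cases, $V$ has the stated order once $u$ exceeds a constant multiple of $\ln K$. For smaller $u$, the term $Tw/u$ is already at least of the order of the stated regret.

\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Noise $\gamma$ added to the losses & $w$ & $V(u)$ for large $u$ & $\inf_\eta\Reg(\eta)$\\
\midrule
Laplace, hyperbolic & $\ln(K/m)$ & $u$ & $\sqrt{T\ln(K/m)}$\\
Gaussian & $\ln^{1/2}(K/m)$ & $u^2$ & $T^{2/3}\ln^{1/3}(K/m)$\\
$f\propto e^{-|z|^a}$, fixed $a\ge1$ & $\ln^{1/a}(K/m)$ & $u^a$ & $\big(T^{a}\ln(K/m)\big)^{1/(a+1)}$\\
Negated exponential or Gumbel & $\ln(K/m)$ & $mu$ & $\sqrt{mT\ln(K/m)}$\\
Exponential & $1$ & $Ku$ & $\sqrt{KT}$\\
Gumbel & $\ln\ln(8K/m)$ & $Ku$ & $\sqrt{KT\ln\ln(8K/m)}$\\
\bottomrule
\end{tabular}
\caption{Regret with strategic experts for $T\ge K\ln^2K$. All entries are tight up to constant factors. The upper bound in the first row is that of \cite{sf}.}\label{tab}
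\end{table}

Gaussian FTPL has $\O(\sqrt T)$ regret with truthful experts when $\eta$ is of order $\sqrt T$ \cite{ch}. By Theorem \ref{thm-1}, every $\eta=\O(\sqrt T)$ gives linear regret with strategic experts, already for $K=2$, and no tuning improves on $T^{2/3}$. More generally, $V=2\nu$ for symmetric noise. So for fixed $K$ and $m$, a symmetric log-concave noise with full support admits $\O(\sqrt T)$ regret exactly when it satisfies Condition \ref{cond-1}.

The fourth row contains the exponential perturbation of \cite{kv} and the Gumbel perturbation that gives exponential weights when $m=1$. Both have $f/F$ bounded, so with truthful experts the proof of Lemma \ref{lem-regret}(b) below gives regret $\O(\sqrt{T\ln(K/m)})$. Misreporting therefore costs them a factor $\sqrt m$, which cannot be seen when only one expert is selected. The last row is the example that \cite{sf} uses to separate Condition \ref{cond-1} from a bounded hazard rate. Thus a bounded hazard rate, on either tail, cannot replace Condition \ref{cond-1}.

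\subsection{General noise}
For $m=1$, exponential weights shows that Condition \ref{cond-1} is not necessary. The reason is that the cutoff an expert must beat is random, and this smooths her incentives. When many experts are selected, the cutoff is almost deterministic, and each expert responds to the density $f$ itself. An adversary can then hold a group of experts at a point where $\nu$ is steep.

\begin{theorem}\label{thm-2}
Let $f=e^{-\nu}$ be a bounded density with finite mean, where $\nu:\R\to\R$ is continuous, and continuously differentiable outside a locally finite set. Let $B=\sup|\nu'|\in(0,\infty]$. Fix an integer $k\ge2$, let $K=km$, and put
\[
W_k=\E\gamma-\E[\gamma\mid\gamma\le F^{-1}(1/k)],\qquad R^*(T)=\sup_{m\ge1}\inf_{\eta>0}\Reg(\eta).
\]
Then, for any reporting rules,
\[
c\sqrt{BW_k}\le\liminf_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le\limsup_{T\to\infty}\frac{R^*(T)}{\sqrt T}\le4\sqrt{BW_k}.
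\]
In particular, $R^*(T)=\O(\sqrt T)$ if and only if Condition \ref{cond-1} holds.
\end{theorem}

The product $BW_k$ does not change when the noise is rescaled. For Laplace noise it is $\Theta(\ln k)$, in agreement with \cite{sf}. Condition \ref{cond-1} alone does not give this logarithm, and the proof in \cite{sf} also uses a finite moment generating function. For example, Student's distribution with two degrees of freedom satisfies Condition \ref{cond-1} and has $W_k=\Theta(\sqrt k)$. For this noise, $R^*(T)$ is of order $(K/m)^{1/4}\sqrt T$.

\section{Leaderboard algorithms}\label{sec:board}
We now ask whether the misreports of Laplace FTPL can be reduced by abandoning independent perturbations.

\begin{defn}
A \emph{leaderboard algorithm} has $\pi_t=\Pi_t(L_{t-1})$, where each $\Pi_t:\R^K\to[0,1]^K$ has coordinates summing to $m$, is unchanged when a constant is added to all losses, and has $\Pi_{i,t}(L)$ nondecreasing in $L_j$ for $j\ne i$. It is \emph{$\epsilon$-incentive-compatible} if, for every round, history, expert, belief $b$ and profile of other reports, the expert's payoff has a maximizer within $\epsilon$ of $b$.
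\end{defn}

This class contains FTPL with any loss-independent noise, even if the noise is correlated across experts and its law and scale change over time. No symmetry or continuity is assumed. We require only one best response to be near the belief, which makes the lower bound stronger.

\begin{theorem}\label{thm-3}
Let $K\ge2m$ and $0\le\epsilon\le1/136$. For every $\epsilon$-incentive-compatible leaderboard algorithm, there is a sequence with beliefs in $\{0,1\}$ on which truthful reports are best responses and give
\[
R_T\ge c\min\Big\{T,\ \frac{\ln(K/m)}{\epsilon}\Big\}.
\]
\end{theorem}

FTPL with standard Laplace noise and $\eta=1/(2\epsilon)$ is $\epsilon$-incentive-compatible and has regret $\O(\ln(K/m)/\epsilon+\epsilon T)$, by Lemma \ref{lem-regret}(b). So Theorem \ref{thm-3} is tight whenever $\epsilon\le\sqrt{\ln(K/m)/T}$. In particular, for $T$ large compared with $\ln(K/m)$, regret $\O(\sqrt{T\ln(K/m)})$ forces misreports of order $\sqrt{\ln(K/m)/T}$. This is the order of the bound in \cite{sf}. At $\epsilon=0$ the regret is linear. WSU avoids this because its weights are not a function of the cumulative losses.

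\section{Conclusion and future directions}
We have shown that the FTPL guarantee of \cite{sf} is close to the limit of its method. Its condition on the noise is necessary for large selections, and its trade-off between misreporting and regret is optimal among leaderboard algorithms. For log-concave noise with unbounded support, we have determined the cost of violating the condition.

Several questions remain. Theorems \ref{thm-1} and \ref{thm-2} concern a fixed step size and experts who look one round ahead, and we do not know the corresponding rates for adaptive step sizes or forward-looking experts. Their lower bounds also rely on the experts knowing which rivals are certain of the outcome, and less informed experts may do less harm. Finally, we have not treated the submodular utility of \cite{sf}.

\newpage
\appendix
\section*{Appendix}
\section{Missing proofs}

\subsection{Two lemmas on FTPL}
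For $y\in\R^K$, let $\tau_i$ be the $m$-th smallest of the numbers $y_j+\gamma_j$ with $j\ne i$. Define
\[
P_i(y)=\E F(\tau_i-y_i),\qquad g_i(y)=-\frac{\partial P_i}{\partial y_i}(y)=\E f(\tau_i-y_i).
\]
Then $\pi_t=P(L_{t-1}/\eta)$. Both functions are unchanged when a constant is added to all coordinates, and $P_i$ is nondecreasing in $y_j$ for $j\neq i$. By the assumptions of Section \ref{sec:prelim}, $g_i$ is positive and continuous.

Fix a round, an expert $i$ with belief $b$, and the other reports. Let $y^r(p)$ be the value of $L_t/\eta$ if $i$ reports $p$ and the outcome is $r$, and let $g^r(p)=g_i(y^r(p))$. Her payoff $U$ satisfies
\begin{equation}\label{eq-foc}
U'(p)=\frac2\eta\big(b(1-p)g^1(p)-(1-b)p\,g^0(p)\big).
\end{equation}
If $b\in\{0,1\}$, the only undominated report is therefore $b$. Hence the adversary can impose any loss vector $\ell_t=\hat\ell_t\in\{0,1\}^K$. We call such a round \emph{forced}.

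A \emph{test round for $A\subset[K]$} is one in which the members of $A$ believe $1/2$ and all others believe, and hence report, $0$. Let $i\in A$, $p\in[0,1]$ and $p'\in[1/4,1]$. Relative to the experts outside $A$, passing from $y^0(p)$ to $y^1(p')$ lowers the coordinates of $i$ and of $j\in A\setminus\{i\}$ by
\begin{equation}\label{eq-shift}
\frac{p^2+2p'-p'^2}{\eta}\in\Big[\frac7{16\eta},\frac2\eta\Big]\qquad\text{and}\qquad\frac{2p_j}\eta\in\Big[0,\frac2\eta\Big],
\end{equation}
respectively, where $p_j$ is the report of $j$.

\begin{lemma}\label{lem-bias}
Consider $i\in A$ in a test round for $A$, and let $0<\kappa\le1$. If $g^1(p')\le e^{-\kappa}g^0(p)$ for all $p\in[0,1]$, all $p'\in[1/4,1]$ and all reports of $A\setminus\{i\}$, then every rational report of $i$ is at most $1/2-\kappa/5$. If instead $g^1(p')\ge e^{\kappa}g^0(p)$ throughout, then every rational report is at least $1/2+\kappa/5$. In both cases $|\ell_{i,t}-\hat\ell_{i,t}|\ge\kappa/10$, and the difference has opposite signs for the two outcomes.
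\end{lemma}
\begin{proof}
We have $(1/2+\kappa/5)/(1/2-\kappa/5)<e^\kappa$. In the first case, \eqref{eq-foc} gives $U'<0$ on $[1/2-\kappa/5,1]$, so the report $1/2-\kappa/5$ beats every larger one. In the second case $U'>0$ on $[1/4,1/2+\kappa/5]$. A report $p<1/4$ is beaten by $1/2$, because
\[
\eta\big(U(\tfrac12)-U(p)\big)\ge\Big(\int_{1/4}^{1/2}(1-x)\,dx-\int_0^{1/2}x\,dx\Big)\max_xg^0(x)=\frac1{32}\max_x g^0(x)>0.
\]
Finally, a report at distance $\delta\le1/2$ from $1/2$ lowers the loss by $\delta-\delta^2\ge\delta/2$ for one outcome and raises it by $\delta+\delta^2$ for the other.
\end{proof}

Let $\phi(y)=\E\min_{|S|=m}\langle\one_S,y+(\gamma_1,\dots,\gamma_K)\rangle$ and $W=\E\gamma-\phi(0)/m$. For every $q\in\R$ and $|S|=m$ we have $\sum_{j\in S}\gamma_j\ge mq-\sum_{j\in[K]}(q-\gamma_j)^+$, and so
\begin{equation}\label{eq-W}
W\le\E\gamma-q+\frac Km\E(q-\gamma)^+.
\end{equation}

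\begin{lemma}\label{lem-regret}
(a) If $S$ minimizes $\langle\one_S,L_T\rangle$ among sets of size $m$, then
\[
R_T\ge\frac1m\sum_{t=1}^T\langle\pi_t-\one_S,\ell_t-\hat\ell_t\rangle.
\]
(b) Suppose that $|\ln g_i(y')-\ln g_i(y)|\le\Lambda\osc(y'-y)$ for all $i$ and all $y,y'$ with $\osc(y),\osc(y')\le2T/\eta$. Then undominated reports are within $\Lambda/(2\eta)$ of the beliefs, and
\[
R_T\le\eta W+3\Lambda T/\eta+1.
\]
Under Condition \ref{cond-1}, the hypothesis holds with $\Lambda=B$.
\end{lemma}
\begin{proof}
(a) The function $\phi$ is concave with gradient $P$. Therefore
\begin{equation}\label{eq-pot}
\sum_{t=1}^T\langle\pi_t,\hat\ell_t\rangle\ge\eta\big(\phi(L_T/\eta)-\phi(0)\big)\ge\min_{|S|=m}\langle\one_S,L_T\rangle.
\end{equation}
Thus $\sum_t\langle\pi_t-\one_S,\hat\ell_t\rangle\ge0$ for the minimizing $S$, which gives the claim.

(b) Since $\osc(y^1(p)-y^0(p))\le2/\eta$, we have $|\ln(g^1(p)/g^0(p))|\le2\Lambda/\eta$. For $0<b<1$, \eqref{eq-foc} shows that the log-odds of an undominated report are within $2\Lambda/\eta$ of those of $b$. The logistic function is $1/4$-Lipschitz, so $|p-b|\le\Lambda/(2\eta)$. Hence $\|\ell_t-\hat\ell_t\|_\infty\le\Lambda/\eta$, and $R_T$ exceeds the regret on the reported losses by at most $2\Lambda T/\eta$.

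To bound the latter, let $\osc(y)\le T/\eta$. Using $1-e^{-x}\ge x/(1+x)$,
\[
P_i(y)\ge\int_0^{T/\eta}g_i(y+xe_i)\,dx\ge\frac{g_i(y)}{\Lambda+\eta/T}.
\]
Now take $y=L_{t-1}/\eta$. By the monotonicity of $P$ and this inequality,
\begin{align*}
\langle\pi_t,\hat\ell_t\rangle-\eta\big(\phi(L_t/\eta)-\phi(y)\big)&=\int_0^1\langle P(y)-P(y+\sigma\hat\ell_t/\eta),\hat\ell_t\rangle\,d\sigma\\
&\le\sum_i\big(P_i(y)-P_i(y+e_i/\eta)\big)\le m\Big(\frac\Lambda\eta+\frac1T\Big).
\end{align*}
Sum over $t$ and use $\eta\phi(L_T/\eta)\le\min_S\langle\one_S,L_T\rangle+\eta m\E\gamma$. This bounds the regret on the reported losses by $\eta W+\Lambda T/\eta+1$.

For the last claim, fix the noise. Replacing $y$ by $y'$ changes $\tau_i-y_i$ by at most $\osc(y'-y)$, and so changes $\ln f(\tau_i-y_i)$ by at most $B\osc(y'-y)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm-1}}
\paragraph{Facts about the noise.}
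We say that a function $\psi\ge0$ has \emph{rate at least $\lambda$} on an interval if $\psi(z)e^{-\lambda z}$ is nondecreasing there, and \emph{rate at most $\lambda$} if it is nonincreasing. Such bounds add under products and are preserved by sums. The zero function satisfies all of them.

Since $f$ is unimodal with mode $0$ and integrates to one, $f(\pm3)\le1/3$. By convexity, $\nu(z)\ge|z|/3$ for $|z|\ge3$. We use the following facts, and the mirror images of (F1) and (F2).
\begin{itemize}
\item[(F1)] Let $D\ge3$. On $(-\infty,-D]$, both $f$ and $F$ have rate at least $\nu(-D)/D\ge1/3$, and $F\le3f$. If $D\ge6$, then $\bar F\ge1/2$ there, so $\bar F$ has rate at least $-2f(-D)$.
\item[(F2)] If $\nu(-9D)<\infty$, then $f$ and $F$ have rate at most $(\nu(-9D)+1)/D$ on $[-7D,\infty)$.
\item[(F3)] For $z>w$, we have $f(-z)\le(m/K)e^{-(z-w)/3}$.
\item[(F4)] For $x'\le x$, we have $f(x)F(x')\le f(x')F(x)$.
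\end{itemize}
Fact (F1) follows from convexity and $F(z)=\int_0^\infty f(z-x)\,dx$, and it implies (F3). For (F2), convexity shows that $f$ has rate at most $\lambda=\nu(-9D)/D$ on $[-8D,\infty)$. Hence $F(z)\ge f(z)\int_0^De^{-\lambda x}dx\ge f(z)/(\lambda+1/D)$ for $z\ge-7D$. For (F4), integrate $f(x)f(x'-z)\le f(x')f(x-z)$ over $z\ge0$.

\paragraph{A formula for the derivative of $g_i$.}
Fix $i$, translate $y$ so that $y_i=0$, and write $g=g_i(y)$. The density of $\tau_i$ is $\rho=\sum_{j\ne i}\rho_j$, where
\begin{equation}\label{eq-rho}
\rho_j(z)=\sum_{\substack{Z\subseteq[K]\setminus\{i\}\\|Z|=m,\ j\in Z}}f(z-y_j)\prod_{l\in Z\setminus\{j\}}F(z-y_l)\prod_{l\notin Z\cup\{i\}}\bar F(z-y_l).
\end{equation}
For $s\in(0,1)$, let $z_-(s)\le0\le z_+(s)$ be the endpoints of the interval $\{f>s\}$. For $z\ge0$, the set $\{s:z_+(s)\ge z\}$ has measure $f(z)$, and similarly for $z_-$. Put $I_\pm[\psi]=\int_0^1\psi(z_\pm(s))\,ds$. We have
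\[
g=\int f\rho=\int_0^1\Pr\big(z_-(s)<\tau_i\le z_+(s)\big)\,ds.
\]
The probability $\Pr(\tau_i\le z)$ is a polynomial in the Lipschitz functions $F(z-y_j)$, and its partial derivative in $y_j$ is $-\rho_j(z)$ wherever $f$ is continuous at $z-y_j$. By Fubini's theorem, along any segment $y+\sigma v$ with $v_i=0$, the function $g$ is Lipschitz and, for almost every $\sigma$,
\begin{equation}\label{eq-dg}
\frac{dg}{d\sigma}=-\sum_{j\ne i}v_j\big(I_+[\rho_j]-I_-[\rho_j]\big).
\end{equation}

\begin{lemma}\label{lem-lip}
If $D\ge w$ and $\osc(y),\osc(y')\le D$, then $|\ln g_i(y')-\ln g_i(y)|\le\frac{3V(9D)}{D}\osc(y'-y)$.
\end{lemma}
\begin{proof}
Write $I_\pm=I_\pm[\rho]$. The set $\{\osc\le D\}$ is convex, so by \eqref{eq-dg} it suffices to prove $I_++I_-\le3V(9D)g/D$ on it. There $|y_j|\le D$ for all $j$.

On $(-\infty,-5D]$, each term of \eqref{eq-rho} has $m$ factors of rate at least $1/3$. It has fewer than $K$ other factors, each of rate at least $-2f(-4D)\ge-2e^{-3}m/K$, by (F1) and (F3). So $\rho$ is nondecreasing there. On $[5D,\infty)$, each term has $K-m\ge m$ factors of rate at most $-1/3$ and $m-1$ factors of rate at most $2e^{-4}$. So $\rho$ is nonincreasing there. Integrating $f\rho$ over $[5D,6D]$ and over $[-6D,-5D]$ gives
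\begin{equation}\label{eq-edge}
f(\pm6D)\rho(\pm6D)\le g/D.
\end{equation}

Let $N_\pm=\nu(\pm9D)\ge9$. If $N_+<\infty$, then for uniform $s$ the variable $z_+(s)$ has density $-f'\le(N_+/D)f$ on $[0,6D)$. The levels with $z_+\ge6D$ contribute at most $f(6D)\rho(6D)$ to $I_+$. Together with \eqref{eq-edge} and the mirror argument, this gives
\begin{equation}\label{eq-own}
I_\pm\le(N_\pm+1)g/D.
\end{equation}

If $N_-<\infty$, then by (F2) $\rho$ has rate at most $\lambda=m(N_-+1)/D$ on $[-6D,\infty)$. Hence $\rho(x')\le\rho(x)+\lambda\int_x^{x'}\rho$ for $-6D\le x\le x'$. Take $x=\max\{z_-(s),-6D\}$ and $x'=z_+(s)$, and integrate over $s$. By \eqref{eq-edge} and \eqref{eq-own},
\[
I_+\le I_-+g/D+\lambda g\le\big((m+1)(N_-+1)+1\big)g/D\le3mN_-g/D.
\]
The mirror argument, with $K-m$ factors in place of $m$, gives $I_-\le3KN_+g/D$. Combining these two bounds with \eqref{eq-own} proves the lemma.
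\end{proof}

\paragraph{The upper bound.}
We always have $R_T\le T$, so we may assume that $D=2T/\eta\ge w$. By the mirror image of (F1), $\E\gamma\le3+\int_3^\infty3e^{-z/3}dz<7$. By (F3), $\E(-w-\gamma)^+\le9m/K$. So \eqref{eq-W} with $q=-w$ gives $W\le w+16\le7w$. Lemmas \ref{lem-regret}(b) and \ref{lem-lip} now give
\[
R_T\le7\eta w+\tfrac92V(9D)+1\le7\big(\eta w+V(18T/\eta)\big).
\]

\paragraph{Incentives of a leading group.}
Let $\alpha=10^{-4}$. We say that $A$ \emph{leads by $x$} in $y$ if all coordinates outside $A$ have a common value, which exceeds every coordinate in $A$ by at least $x$. The next lemma holds for all $1\le m<K$. This will let us apply it with $K-m$ in place of $m$.

\begin{lemma}\label{lem-lead}
Let $D\ge12$, $f(-D)\le m/(50K)$, $i\in A$ and $|A|\le1+\alpha m$. Put $M=\min\{\nu(D),m\nu(-D)\}$ and $c_0=1/14400$. Suppose that $A$ leads by $3D$ in $y$.

(a) We have $P_i(y)\ge1/2$.

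(b) Suppose that $A$ also leads by $3D$ in $y'$, that $y'=y$ outside $A$, that $y'_i=y_i-h$ with $h>0$, and that $|y'_j-y_j|\le5h$ for $j\in A$. Then $g_i(y')\le e^{-c_0hM/D}g_i(y)$.
\end{lemma}
\begin{proof}
(a) If $i$ is not selected, then at least $m/2$ experts outside $A$ beat her. So either $\gamma_i>D$, or at least $m/2$ of them have noise below $-D$. By (F1) and Markov's inequality, this has probability at most $3e^{-4}+6Kf(-D)/m<1/2$.

(b) Since the support is unbounded, $M$ is finite. Consider any point of the segment from $y$ to $y'$. Translate it so that coordinate $i$ is $0$, call it $y$ again, and let $d\ge3D$ be the common value outside $A$. Write $\rho^{\rm in}=\sum_{j\in A\setminus\{i\}}\rho_j$, $\rho^{\rm out}=\sum_{j\notin A}\rho_j$ and $J_\pm=I_\pm[\rho^{\rm out}]$.

\emph{Step 1: $\rho^{\rm in}\le2\alpha\rho^{\rm out}$ pointwise.}
Fix $Z$ in \eqref{eq-rho}. By (F4), the term belonging to any $j\in Z\cap A$ is at most the term belonging to any $j'\in Z\setminus A$. There are at most $\alpha m$ indices of the first kind and at least $m/2$ of the second. Summing over $Z$ proves the claim.

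\emph{Step 2: on $(-\infty,2D]$, $\rho^{\rm out}$ has rate at least $\lambda:=M/(4D)\ge1/12$.}
Let $N(z)$ count the $j\in A\setminus\{i\}$ with $y_j+\gamma_j\le z$. Let $\beta_l(z)$ be the probability that a binomial variable with parameters $K-|A|-1$ and $F(z-d)$ equals $l$. Then
\[
\rho^{\rm out}(z)=(K-|A|)\,\E\big[f(z-d)\beta_{m-1-N(z)}(z)\big].
\]
Every index $l$ that occurs satisfies $l+1\ge m/2$. For $z\le2D$ we have $z-d\le-D$. By (F1), the function $f(z-d)\beta_l(z)$ has rate at least
\[
\frac m2\cdot\frac{\nu(-D)}D-\frac m{25}\ge\frac{m\nu(-D)}{4D}\ge\lambda.
\]
Moreover, $F(z-d)\le3m/(50K)$, so $\beta_{l+1}(z)\le\beta_l(z)$ whenever $l+1\ge m/2$. For fixed noise, the index $m-1-N(z)$ is nonincreasing in $z$, so its changes can only increase the expression inside the expectation. That expression therefore has rate at least $\lambda$, and so does its expectation.

\emph{Step 3: $g\le18DJ_+/M$.}
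Almost everywhere on $[D,\infty)$ we have $f\le(D/M)(-f')$, so $\int_D^\infty f\rho^{\rm out}\le DJ_+/M$. By Step 2,
\[
\int_{-\infty}^Df\rho^{\rm out}\le\frac1\lambda\int_0^1\rho^{\rm out}\big(\min\{z_+(s),D\}\big)\,ds\le\frac{2J_+}\lambda=\frac{8DJ_+}M.
\]
For the second inequality, note that $f(2D)\le f(D)/2$. So at least half of the levels with $z_+\ge D$ have $z_+<2D$, and for these $\rho^{\rm out}(z_+)\ge\rho^{\rm out}(D)$. Finally, $g\le2\int f\rho^{\rm out}$ by Step 1.

\emph{Step 4: $J_++J_-\le401(J_+-J_-)$.}
Let $\omega=z_+-z_-$. Then $\int_0^1\omega=1$ and $\omega(s)\le6\max\{1,\ln(1/s)\}$, so $\int_0^1\omega^2\le108$. By the Cauchy--Schwarz inequality,
\[
\int_0^1(1-e^{-\omega/12})\ge\int_0^1\frac\omega{12+\omega}\ge\frac{1}{\int_0^1\omega(12+\omega)}\ge\frac1{120}.
\]
If $z_+\le2D$, Step 2 gives $\rho^{\rm out}(z_+)-\rho^{\rm out}(z_-)\ge\rho^{\rm out}(0)(1-e^{-\omega/12})$. The remaining levels have measure at most $f(2D)\le e^{-8}$, and on them the difference is at least $-\rho^{\rm out}(0)$. Hence
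\[
J_+-J_-\ge\Big(\frac1{120}-2e^{-8}\Big)\rho^{\rm out}(0)\ge\frac{\rho^{\rm out}(0)}{200}\ge\frac{J_-}{200},
\]
which proves the claim.

Now apply \eqref{eq-dg} with $v_j=y'_j-y_j+h$, computed from the two endpoints of the segment. Then $v_i=0$, $v_j=h$ outside $A$, and $|v_j|\le6h$ on $A$. By Steps 1, 4 and 3,
\[
\frac{dg}{d\sigma}\le-h(J_+-J_-)+12\alpha h(J_++J_-)\le-\frac{hJ_+}{800}\le-\frac{c_0hM}{D}\,g.
\]
Integrating over the segment proves (b).
\end{proof}

\paragraph{The lower bound: the term $\eta w$.}
Fix a set $S$ of size $m$. In every round, force loss $0$ on $S$ and loss $1$ elsewhere. In round $t$ the selection probabilities are $P(x\one_{S^c})$, with $x=(t-1)/\eta$. We claim that $P_i(x\one_{S^c})\le3/4$ for $i\in S$ whenever $x\le w/240$.

If $w\le60$, then since $g_i\le1$ we have $P_i(x\one_{S^c})\le P_i(-xe_i)\le m/K+x\le3/4$. If $w>60$, then $f\ge m/K$ on $(-w,0]$, so $F(-w/2)\ge30m/K$. The number of experts outside $S$ with noise at most $-w/2$ is then binomial with mean at least $15m$. By Chebyshev's inequality, it is below $m$ with probability at most $1/10$. Otherwise, $i$ can be selected only if $\gamma_i\le x-w/2\le-15$, which has probability at most $3e^{-5}$. This proves the claim.

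Each such round, including the first, adds at least $1/4$ to the regret, and no round subtracts from it. Therefore
\begin{equation}\label{eq-penalty}
\Reg(\eta)\ge\tfrac14\min\big\{T,\max\{1,\eta w/240\}\big\}.
\end{equation}

\paragraph{The lower bound: the term $V$.}
Let $n=\lfloor T/6\rfloor$ and $D=n/(3\eta)$. If $T<6$ or $D<5w$, then \eqref{eq-penalty} gives $\Reg(\eta)\ge cT$ and we are done. Otherwise $n\ge T/12$ and $D\ge15$. Also $f(-D)\le m/(50K)$ by (F3), and $f(D)\le e^{-5}\le(K-m)/(50K)$. Fix a set $A$ of size $\lceil\alpha m\rceil$.

For the first sequence, choose $S$ of size $m$ disjoint from $A$, and proceed as follows.
\begin{enumerate}
\item For $2n$ rounds, force loss $0$ on $A$ and loss $1$ elsewhere.
\item Play $n$ test rounds for $A$, each with outcome $0$.
\item In the remaining rounds, force loss $0$ on $S$ and loss $1$ elsewhere.
\end{enumerate}
The third phase has at least $3n$ rounds, so $S$ minimizes $\langle\one_S,L_T\rangle$. In the second phase, $A$ leads by $n/\eta=3D$ before and after each round, whatever its members report and for either outcome of that round. By \eqref{eq-shift}, Lemma \ref{lem-lead}(b) applies to $y^0(p)$ and $y^1(p')$ with $h\ge7/(16\eta)$. Since $h/D\ge1/n$, the first case of Lemma \ref{lem-bias} holds with $\kappa=\min\{1,c_0M/n\}$. So in each test round, every $i\in A$ has $\ell_{i,t}-\hat\ell_{i,t}\ge\kappa/10$, and $\pi_{i,t}\ge1/2$ by Lemma \ref{lem-lead}(a). All other true and reported losses agree. Lemma \ref{lem-regret}(a) gives
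\[
R_T\ge\frac{|A|}m\cdot\frac{n\kappa}{20}\ge\frac\alpha{20}\min\{n,c_0M\}.
\]

For the second sequence, choose $S\supseteq A$ and exchange the losses $0$ and $1$ in the first phase. FTPL with parameters $(\gamma,m,y)$ omits exactly the experts that FTPL with parameters $(-\gamma,K-m,-y)$ selects. This reflection replaces $P_i$ by $1-P_i$, preserves $g_i$, and turns the trailing group $A$ into a leading one. Apply Lemma \ref{lem-lead} to the reflected system, passing from $-y^1(p')$ to $-y^0(p)$. With $M'=\min\{\nu(-D),(K-m)\nu(D)\}$, we obtain the second case of Lemma \ref{lem-bias} with $\kappa=\min\{1,c_0M'/n\}$. So in each test round, every $i\in A$ has $\ell_{i,t}-\hat\ell_{i,t}\le-\kappa/10$ and $\pi_{i,t}-1\le-1/2$. Lemma \ref{lem-regret}(a) gives $R_T\ge\frac\alpha{20}\min\{n,c_0M'\}$.

Since $V$ is nondecreasing, $V(T/(36\eta))\le V(D)\le M+2M'$. Together with \eqref{eq-penalty}, this proves the lower bound. The formula for $\inf_\eta\Reg(\eta)$ follows by substituting $u=T/(36\eta)$ in the lower bound and $u=18T/\eta$ in the upper bound.\qed

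\subsection{Proof of Theorem \ref{thm-2}}
Inequality \eqref{eq-W} with $q=F^{-1}(1/k)$ gives $W\le W_k$. If $B<\infty$, Lemma \ref{lem-regret}(b) gives $\Reg(\eta)\le\eta W_k+3BT/\eta+1$. Optimizing $\eta$ proves the upper bound.

\paragraph{The limit of many experts.}
Let $m\to\infty$. The average of the $m$ smallest perturbations converges almost surely to $\E[\gamma\mid\gamma\le F^{-1}(1/k)]$. It is dominated by the uniformly integrable sequence $\frac1m\sum_j|\gamma_j|$. Hence $W\to W_k$.

Let $\theta(y)$ be the unique solution of $\sum_jF(\theta-y_j)=m$. Suppose that $\|y\|_\infty$ is bounded independently of $m$, so that $\theta(y)$ is bounded too. Fix $\delta>0$ and consider the number of $j\ne i$ with $y_j+\gamma_j\le\theta(y)\pm\delta$. Its variance is at most $km$. Its mean is $m\pm\Omega(m)$, because $f$ is bounded below on compact sets. So $\tau_i-\theta(y)\to0$ in probability, uniformly in $i$ and $y$. As $f$ is bounded, positive and continuous, we have, uniformly,
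\begin{equation}\label{eq-lln}
\ln g_i(y)=-\nu(\theta(y)-y_i)+o(1),\qquad P_i(y)=F(\theta(y)-y_i)+o(1).
\end{equation}

Fix $0<B'<B$. Choose an interval $I=[z_0-\zeta,z_0+\zeta]$, with $\zeta>0$, on which $\nu'$ is continuous, $|\nu'|\ge B'$, $\max_If\le2\min_If$ and $|F-F(z_0)|\le1/4$. Put
\[
\eta_0=\max\{B',4/\zeta\},\qquad\eta_1=\sqrt{B'T/W_k}.
\]
We take $T$ large, and then $m$ a sufficiently large multiple of $80$. We show that $\Reg(\eta)\ge c\sqrt{B'W_kT}$ for every $\eta$. Letting $B'\uparrow B$ then proves the theorem.

\paragraph{Case 1: $\eta\le\eta_0$.}
Fix $|S|=m$ and alternate the forced loss vectors $\one_S$ and $\one_{S^c}$, with a final zero vector if $T$ is odd. All experts have the same total loss. For $i\in S$, each pair of rounds adds $1/k-P_i(\one_S/\eta)\ge1/k-P_i(\one_S/\eta_0)$ to the regret. By \eqref{eq-lln}, $P_i(\one_S/\eta_0)$ tends to $F(\theta-1/\eta_0)$, where $F(\theta-1/\eta_0)+(k-1)F(\theta)=1$. This limit is less than $1/k$ and does not depend on $T$. So the regret is linear in $T$, which suffices.

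\paragraph{Case 2: $\eta\ge\eta_1$.}
Force the loss vector $\one_{S^c}$ in every round. The regret on this sequence is nondecreasing in $\eta$, so we may take $\eta=\eta_1$. Let $x=T/\eta_1$. For any vector $a$ and any set $S'$ of size $m$,
\[
\sum_{j\in S'}a_j\ge\sum_{j\in S}a_j-\sum_{j\in S}(a_j-x/2)^+-\sum_{j\notin S}(x/2-a_j)^+.
\]
Applying this to the perturbed losses gives $\phi(x\one_{S^c})/m\ge\E\gamma-k\E(|\gamma|-x/2)^+$. Since $x\to\infty$ with $T$ and $W\to W_k$, the first inequality of \eqref{eq-pot} yields
\[
R_T\ge\eta_1\big(W-k\E(|\gamma|-x/2)^+\big)\ge\tfrac12\eta_1W_k=\tfrac12\sqrt{B'W_kT}.
\]

\paragraph{Case 3: $\eta_0\le\eta\le\eta_1$.}
Partition the experts into sets $A$, $C$ and $O$ of sizes $m/80$, $39m/80$ and $(k-1/2)m$. Choose $d$ with
\[
\tfrac12F(z_0)+(k-\tfrac12)F(z_0-d)=1.
\]
Then $y^*=d\one_O$ has $\theta(y^*)=z_0$. The set $O$ thus positions the cutoff, and $C$ will keep it from following $A$.

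Call $y$ \emph{near} if $\|y-y^*\|_\infty\le2/\eta$. For such $y$ we have $|\theta(y)-z_0|\le2/\eta$, so $\theta(y)-y_j\in I$ for all $j\in A\cup C$. Hence, for $j\in A$,
\[
0\le\frac{\partial\theta}{\partial y_j}=\frac{f(\theta-y_j)}{\sum_lf(\theta-y_l)}\le\frac4m.
\]

The members of $C$ will always have equal losses, and we measure all cumulative losses relative to theirs. Suppose that a test round for $A$ begins with
\begin{equation}\label{eq-inv}
\|L_{t-1}-\eta y^*\|_\infty\le1.
\end{equation}
Then all the vectors $y^r(p)$ are near. By \eqref{eq-shift}, passing from $y^0(p)$ to $y^1(p')$ lowers $y_i$ by at least $7/(16\eta)$. It lowers $\theta$ by at most $|A|\cdot\frac4m\cdot\frac2\eta=\frac1{10\eta}$. So $\theta-y_i$ increases by at least $1/(3\eta)$ while staying in $I$.

Take $m$ so large that the first error in \eqref{eq-lln} is at most $B'/(24\eta_1)$ and the second is at most $1/20$. Then Lemma \ref{lem-bias} applies with $\kappa=B'/(4\eta)\le1$. All members of $A$ misreport in the same direction, which is determined by the sign of $\nu'$ on $I$.

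If $F(z_0)\ge1/2$, then $\pi_{i,t}\ge1/5$ on $A$. In this case choose $S$ disjoint from $A$, and use the outcome that makes $\ell_{i,t}-\hat\ell_{i,t}$ positive. Otherwise $\pi_{i,t}\le4/5$ on $A$, and we choose $S\supseteq A$ and the opposite outcome. In both cases,
\[
\frac1m\langle\pi_t-\one_S,\ell_t-\hat\ell_t\rangle\ge\frac1{80}\cdot\frac15\cdot\frac\kappa{10}.
\]

It remains to arrange many such rounds. At most $\eta_1|d|+1=\O(\sqrt T)$ forced rounds establish \eqref{eq-inv}. A test round leaves $O$ in place and moves all members of $A$ in the same direction, each by at most $1$. One forced round then restores \eqref{eq-inv}, by moving back by exactly $1$ those members that left $[-1,1]$. Play $\lfloor T/3\rfloor$ such pairs of rounds, and force the loss vector $\one_{S^c}$ in all remaining rounds. For large $T$, this makes $S$ a minimizer of $\langle\one_S,L_T\rangle$. Lemma \ref{lem-regret}(a) gives $R_T\ge cB'T/\eta\ge c\sqrt{B'W_kT}$.\qed

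\subsection{Proof of Theorem \ref{thm-3}}
The coordinates of $\Pi_t$ have a constant sum, so $\Pi_{i,t}$ is nonincreasing in $L_i$. Truthful reporting is therefore a best response for beliefs in $\{0,1\}$, and we may use any losses in $\{0,1\}^K$. If $T<256$, let $S$ consist of the $m$ experts least likely to be selected in round 1. Use the loss vector $\one_{S^c}$ in that round and zero afterward. This gives $R_T\ge1/2$, which suffices. So assume $T\ge256$, and put
\[
\kappa=34\epsilon+64/T\le1/2,\qquad T_0=\lceil T/2\rceil+1.
\]
We claim that for $T_0<t\le T$ and $L\in[0,T/4]^K$ with $L_i=0$,
\begin{equation}\label{eq-stable}
\Pi_{i,t}(L-e_i)\le e^{2\kappa}\,\Pi_{i,t}(L).
\end{equation}

\paragraph{An inequality from the incentives.}
Let $G(x)=\Pi_{i,t}(L+xe_i)$, $H(x)=G(x-1)-G(x)\ge0$ and $G_0=G(-1)$. For $0\le x\le T/4+2$, the vector $L+xe_i$ lies in $[0,T/2]^K$, so it is a possible value of $L_{t-2}$. Suppose that all other experts report $0$ in round $t-1$. The payoff of $i$ from report $p$ under belief $b$ is then
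\[
G(x+p^2)+b\,\Delta(p),\qquad\text{where }\Delta(p)=G\big(x-1+(1-p)^2\big)-G(x+p^2).
\]
The function $\Delta$ is nondecreasing, with $\Delta(0)=0$ and $\Delta(1)=H(x)+H(x+1)\le G_0$.

We use the standard envelope argument (see \cite{ms}). The optimal payoff $\Phi(b)$ is convex and Lipschitz, and $\Delta(p)$ is a subgradient at $b$ for any maximizer $p$. Some maximizer is at most $b+\epsilon$, so $\Phi'(b)\le\Delta(\min\{1,b+\epsilon\})$ almost everywhere. Also, $\Phi(0)=G(x)$ and $\Phi(1)=G(x-1)$. Integrating over $b$, and writing $\xi$ for a uniform variable on $[0,1]$, we get
\begin{equation}\label{eq-env}
H(x)\le\int_0^1\Delta(p)\,dp+\epsilon\Delta(1)=\E H(x+\xi^2)+\epsilon\big(H(x)+H(x+1)\big).
\end{equation}

\paragraph{Proof of \eqref{eq-stable}.}
Let $Q(x)=\E\int_x^{x+\xi^2}H$. By telescoping, $\int_0^\infty H\le G_0$, and hence $\int_0^\infty Q\le G_0$. So some $x_1\in[2,T/4+2]$ has $Q(x_1)\le4G_0/T$. For $x\in[0,2]$, \eqref{eq-env} gives
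\[
Q(x)-Q(x_1)=\int_x^{x_1}\big(H(z)-\E H(z+\xi^2)\big)\,dz\le2\epsilon G_0.
\]
Since $Q(x)\ge\frac12\int_x^{x+1/4}H$, splitting $[0,2]$ into eight intervals gives $\int_0^2H\le16(2\epsilon+4/T)G_0$. For independent copies $\xi_1,\xi_2$ of $\xi$, the sum $\xi_1^2+\xi_2^2$ has density at most $\pi/4<1$ on $[0,2]$. Applying \eqref{eq-env} twice,
\[
H(0)\le\E H(\xi_1^2+\xi_2^2)+2\epsilon G_0\le\int_0^2H+2\epsilon G_0\le\kappa G_0.
\]
Thus $G(-1)\le G(0)/(1-\kappa)\le e^{2\kappa}G(0)$, which is \eqref{eq-stable}.

\paragraph{The sequence.}
Draw $S$ uniformly among the sets of size $m$, and let $n=\lfloor\min\{T/4,\ln(K/m)/(4\kappa)\}\rfloor$. Use the loss vector $\one_{S^c}$ in the rounds $t=T_0+1+s$ with $0\le s\le n$, and zero in all other rounds. For any of these rounds $t$, any $i\in S$ and $0\le j<n$, the definition of a leaderboard algorithm and \eqref{eq-stable} give
\[
\Pi_{i,t}\big((j+1)\one_{S^c}\big)=\Pi_{i,t}(j\one_{S^c}-\one_S)\le\Pi_{i,t}(j\one_{S^c}-e_i)\le e^{2\kappa}\,\Pi_{i,t}(j\one_{S^c}).
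\]
So in round $t=T_0+1+s$ we have $\pi_{i,t}\le e^{2\kappa s}\Pi_{i,t}(0)\le\sqrt{K/m}\,\Pi_{i,t}(0)$ for $i\in S$. The expectation of $\frac1m\sum_{i\in S}\Pi_{i,t}(0)$ over $S$ is $m/K$. Hence each of these $n+1$ rounds has expected regret at least $1-\sqrt{m/K}\ge1/4$. For some $S$, therefore,
\[
R_T\ge\frac{n+1}4\ge c\min\Big\{T,\frac{\ln(K/m)}\epsilon\Big\},
\]
where we used $\kappa\le\max\{68\epsilon,128/T\}$ and $\ln(K/m)\ge\ln2$.\qed

\end{document}
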